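# Convergence of the Broyden-like matrices in arbitrary dimension: exact rates for parameters σ ≠ 1 and typical initial data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Broyden-like method for a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^n$ near a root at which the Jacobian is invertible and Hölder continuous. Of the $n$ equations, $d$ may be nonlinear, while the others are affine and matched by the initial matrix. The case $d=n$ is included. Mannel proved that the Broyden-like matrices converge if $d=1$. We show that for every $d$, every fixed update parameter $\sigma\in(0,2)\setminus\{1\}$ and typical initial data, the matrices converge r-linearly with the exact factor $|1-\sigma|^{1/d}$, and the error of the $k$-th iterate is $|1-\sigma|^{k^2/(2d)+O(k\log^2k)}$. The limiting relative error of the matrices, restricted to the space of the steps, is nilpotent of rank $d-1$. If $F$ is affine, almost all initial data are typical. In general, the proportion of typical data tends to one as the starting point approaches the root, with the initial matrix ranging over an arbitrary fixed ball. The result extends to periodic and to almost all i.i.d. parameter sequences in a compact subset of $(0,2)\setminus\{1\}$. For arbitrary admissible parameters, including Broyden's method, we also prove that under the standard summability condition on the iterates, the matrices converge whenever this restricted error has a cluster point of rank $d-1$.

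**Keywords** Broyden-like method · convergence of Broyden-like matrices · quasi-Newton methods · rate of convergence · invariant measure

**Mathematics Subject Classification (2010)** 49M15 · 65H10 · 90C53

## 1 Introduction

This work concerns the question whether, and how fast, the matrices of the Broyden-like method converge when more than one equation is nonlinear. The method seeks a root $\bar u$ of $F:\mathbb R^n\to\mathbb R^n$ in the following way.

**Algorithm BL: Broyden-like method**

Input: $(u^0,B_0)\in\mathbb R^n\times\mathbb R^{n\times n}$ and $0<\sigma_{\min}\le\sigma_{\max}<2$. For $k=0,1,2,\dots$:

1. If $F(u^k)=0$, stop.
2. Solve $B_ks^k=-F(u^k)$ and let $u^{k+1}:=u^k+s^k$.
3. With $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, let $B_{k+1}:=B_k+\sigma_kF(u^{k+1})(s^k)^T/\|s^k\|^2$.

The choice $(\sigma_k)\equiv1$ is Broyden's method [3]. Other values were used by Moré and Trangenstein [17] to keep $B_k$ invertible. The local q-superlinear convergence of $(u^k)$ is classical [4, 17], but its proof only shows that the updates $\|B_{k+1}-B_k\|$ are square summable. Whether $(B_k)$ converges is asked in the surveys [1, 5, 9, 16].

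The closest earlier work is that of Mannel [13], who considers systems in which $n-d$ equations are affine and the corresponding rows of $B_0$ are exact. He proves that $(B_k)$ converges if the iterates converge and the steps are uniformly linearly independent of dimension $d$, which extends a result of [11, 17]. This hypothesis is automatic for $d=1$, but [13] offers no way to verify it for $d\ge2$.

This article has two parts. In the first and main part, $d$ is arbitrary and $(\sigma_k)$ is bounded away from $1$. For $(\sigma_k)\equiv\sigma\ne1$ and a root at which $F'$ is invertible and Hölder continuous, Theorem 1 shows that
$$
\lim_{k\to\infty}\|B_{k+1}-B_k\|^{1/k}=|1-\sigma|^{1/d},\qquad \lim_{k\to\infty}\|u^k-\bar u\|^{1/k^2}=|1-\sigma|^{1/(2d)}.
$$
This holds for almost all initial data if $F$ is affine, and on a set of density one as $u^0\to\bar u$ otherwise. The matrix $B_0$ need not be close to $F'(\bar u)$. For these data the normalized steps approach a line, so for $d\ge2$ the hypothesis of [11, 13, 17] fails although the matrices converge. Both the r-linear decay of the updates and the alignment of the steps were observed numerically in [14], which also gives sufficient conditions for the convergence of $(B_k)$.

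The proof uses an explicit measure that is invariant under the iteration if $F$ is affine and nearly invariant otherwise. This measure shows that most runs avoid severe cancellation. Along such runs, a sum rule relates the characteristic polynomial of the error matrix to $\|F(u^k)\|$. Comparing it with a Krylov determinant forces all $d$ eigenvalues of the error matrix to decay at the same rate.

In the second part we allow arbitrary $(\sigma_k)$ and discard no initial data. Theorem 2 shows that, if the iterates satisfy the usual summability condition, the limiting rank $d-1$ found in the first part is by itself sufficient for the convergence of $(B_k)$.

Our results have three limitations. Unlike the result of [13] for $d=1$, they need $F'$ to be invertible and Hölder continuous at $\bar u$; for singular problems see [15]. Theorem 1 excludes $\sigma=1$, for which rates are given in [7, 12]. Finally, Theorem 1 says nothing about a prescribed null set of data such as $B_0=F'(u^0)$.

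Several tools are borrowed. The Krylov structure of Broyden's method underlies its finite termination [7, 8], and the invariance of Krylov determinants under feedback is standard in control theory [10]. The Hessenberg coordinates in Lemma 3 are analogous to those in [6], and the Newton polygon is used as in [18]. Combining an invariant measure with a union bound over time is familiar from Hamiltonian dynamics, e.g. [2].

Section 2 contains preparatory results, section 3 analyzes the iteration, section 4 proves the two theorems and gives examples, and section 5 summarizes.

**Notation** We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_1$ for the first unit vector, $\operatorname{adj}$ for the adjugate and $\operatorname{vol}$ for Lebesgue measure. We set $\hat s:=s/\|s\|$ and abbreviate $wI-E$ by $w-E$. Throughout, $R\ge2$ is a fixed number. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$, $R$, $F$ and $(\sigma_k)$.

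## 2 Preliminaries

### 2.1 Assumptions and reduction to $d=n$

**Assumption 1** Let $1\le d\le n$, let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $F_j$ be affine for $j>d$. Let $F(\bar u)=0$, let $F$ be $C^1$ near $\bar u$ with $F'(\bar u)$ invertible, and let $\|F'(u)-F'(\bar u)\|\le L\|u-\bar u\|^\alpha$ near $\bar u$, where $L\ge0$ and $\alpha>0$.

We denote by $\mathcal B$ the affine space of matrices whose rows $j>d$ agree with those of $F'(\bar u)$. For $d=n$ this is $\mathbb R^{n\times n}$. Let the columns of $S\in\mathbb R^{n\times d}$ be an orthonormal basis of the common kernel of these rows. The restricted relative error is
$$
E_k:=S^T\big(F'(\bar u)^{-1}B_k-I\big)S\in\mathbb R^{d\times d}.
$$

**Assumption 2** The sequence $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$ does not depend on the initial data, $\inf_k|1-\sigma_k|>0$, and there are $q\in(0,1)$ and $\beta\in[0,1)$ with
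$$
\sum_{j<k}\log|1-\sigma_j|=k\log q+O(k^\beta).
$$

For $(\sigma_k)\equiv\sigma\ne1$ this holds with $q=|1-\sigma|$ and $\beta=0$. It holds with $\beta=0$ for periodic sequences that avoid $1$. It holds almost surely, with any $\beta\in(1/2,1)$, for i.i.d. sequences in a compact subset of $(0,2)\setminus\{1\}$.

Complete $S$ to an orthogonal matrix $Q$, and replace $F$, $u^k$, $B_k$ by
$$
Q^TF'(\bar u)^{-1}F(\bar u+Q\,\cdot),\qquad Q^T(u^k-\bar u),\qquad Q^TF'(\bar u)^{-1}B_kQ.
$$
This maps runs of Algorithm BL to runs and changes norms and volumes only by bounded factors. In all proofs we therefore assume
$$
\bar u=0,\qquad F(u)=u+N(u),\qquad N_j\equiv0\ \text{ for } j>d.
$$
Let $U$ be an open ball of radius $r_0$ about $0$ on which $F$ is $C^1$ and $\|N'(u)\|\le L\|u\|^\alpha\le1/2$. Then $F|_U$ is a bi-Lipschitz diffeomorphism, whose inverse we call $F^{-1}$. For affine $F$ we take $L=0$ and $r_0=\infty$.

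Write $u=(x,y)\in\mathbb R^d\times\mathbb R^{n-d}$ and $\tilde F:=(F_1,\dots,F_d)^T$. The following is the subspace property of [13, Theorem 3] in these coordinates.

**Lemma 1** *Let Assumption 1 hold and let $B_0\in\mathcal B$. Then*
$$
B_k=\begin{pmatrix}I+E_k&Y_k\\0&I\end{pmatrix}\qquad\text{for all }k\ge0 .
$$
*For $k\ge1$ we have $y^k=0$ and $Y_k=Y_1$, and $(x^k,I+E_k)_{k\ge1}$ is a run of Algorithm BL for $G:=\tilde F(\cdot,0)$.*

*Proof* If the last $n-d$ rows of $B_k$ are $(0\ \ I)$, then $y^{k+1}=0$. The last $n-d$ components of $F(u^{k+1})$ then vanish, so the update preserves these rows. For $k\ge1$ the $y$-component of $s^k$ is zero, so $Y_k$ neither changes nor influences the step. □

For the rest of sections 2 and 3 we assume $d=n$. Consider a step from $(u,B)$ to $(u^+,B^+)$ with parameter $\sigma$ and $\|u\|+\|s\|<r_0$. Put
$$
f:=F(u),\quad E:=B-I,\quad \tau:=1-\sigma,\quad \chi:=N(u^+)-N(u),\quad \omega:=L(\|u\|+\|s\|)^\alpha .
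$$
Then $\|\chi\|\le\omega\|s\|$ and
$$
f^+=-Es+\chi,\qquad E^+=E+\sigma\frac{f^+s^T}{\|s\|^2}=E(I-\sigma\hat s\hat s^T)+\sigma\frac{\chi s^T}{\|s\|^2}. \tag{1}
$$
In particular,
$$
\|E^+\|\le\|E\|+2\omega,\qquad E^+s=\chi-\tau f^+. \tag{2}
$$

### 2.2 Weighted norms of polynomials

For $r>0$ and a polynomial $g(w)=\sum_jg_{[j]}w^j$ with scalar or vector coefficients, let
$$
|g|_r:=\max_j\|g_{[j]}\|\,r^j .
$$
If $g$ and $\tilde g$ have degree at most $d$ and $g$ is scalar, then scaling to $r=1$ and compactness give
$$
c\,|g|_r|\tilde g|_r\le|g\tilde g|_r\le C\,|g|_r|\tilde g|_r. \tag{3}
$$

Let $p$ be monic of degree $d$ with $p(0)\neq0$. The function $\rho\mapsto\log|p|_{e^\rho}$ is convex and piecewise linear with integer slopes. It equals $\log|p(0)|$ near $-\infty$ and $d\rho$ near $+\infty$. Hence there are $\gamma_1\le\dots\le\gamma_d$, which encode the Newton polygon of $p$, such that
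$$
\log|p|_{e^\rho}=\sum_{i=1}^d\max\{\rho,\gamma_i\},\qquad \sum_{i=1}^d\gamma_i=\log|p(0)|. \tag{4}
$$
We define $\Gamma(p):=\frac12\sum_i\gamma_i^2$.

**Lemma 2** *Let $p,p^+$ be two such polynomials, let $\tilde\tau:=p^+(0)/p(0)$ and let $\ell\in\mathbb R$. Then*
$$
\Gamma(p^+)-\Gamma(p)-\ell\log|\tilde\tau|=\int_{\mathbb R}\Big(\log\frac{|p^+|_{e^\rho}}{|p|_{e^\rho}}-\mathbf 1_{\rho<\ell}\,\log|\tilde\tau|\Big)\,d\rho .
$$

*Proof* By (4) the integrand equals $\sum_i\int_{\gamma_i}^{\gamma_i^+}(\mathbf 1_{\rho<\gamma}-\mathbf 1_{\rho<\ell})\,d\gamma$. Integration over $\rho$ yields $\sum_i\int_{\gamma_i}^{\gamma_i^+}(\gamma-\ell)\,d\gamma$, which is the left-hand side. □

### 2.3 Regular states

A *state* is a pair $z=(f,E)\in(\mathbb R^d\setminus\{0\})\times\mathbb R^{d\times d}$ with $E$ invertible. We associate with it
$$
p(w):=\det(w-E),\qquad t(w):=\operatorname{adj}(w-E)\frac f{\|f\|},\qquad \xi:=\frac{\|f\|}{\|E^{-1}f\|}=\frac{|p(0)|}{\|t(0)\|},
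$$
$$
\Delta(f,E):=\det(f,Ef,\dots,E^{d-1}f),\qquad D:=\frac{|\Delta|}{\|f\|^d},\qquad W:=|\Delta\det E| .
$$
If $\|E\|\le R$, then $\xi\le R$ and $D\le C$. For any $h\in\mathbb R^d$, the vector $(E+fh^T)^jf-E^jf$ lies in the span of $f,\dots,E^{j-1}f$. Therefore
$$
\Delta(f,E+fh^T)=\Delta(f,E). \tag{5}
$$

**Definition 1** Let $\Theta\ge3$. A state is *$\Theta$-regular* if

- (R1) $\max\{r,\xi\}\,|t|_r\le\Theta|p|_r$ for all $r>0$;
- (R2) $I+E$ is invertible and $\|(I+E)^{-1}f\|\le\Theta\|f\|$;
- (R3) the $d-1$ largest singular values of $E$ are at least $1/\Theta$.

In (R1) take $r=e^{\gamma_1}$, for which $|p|_r=|p(0)|$ and $|t|_r\ge\|t(0)\|$. Then take $r=e^{\gamma_d}$, for which $|p|_r=r^d$ and $|t|_r\ge r^{d-1}$. This shows that a $\Theta$-regular state satisfies
$$
\gamma_1-\log\Theta\le\log\xi\le\gamma_d+\log\Theta. \tag{6}
$$

We now show that irregular states are rare with respect to the measure
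$$
d\nu:=\frac{df\,dE}{W(f,E)} .
$$
For $\delta>0$ and $\Lambda\ge1$, let $\Omega(\delta,\Lambda)$ be the set of states with
$$
\|E\|\le R,\qquad \big|\log(\|f\|/\delta)\big|\le\Lambda,\qquad D\ge e^{-\Lambda},\qquad |\det E|\ge e^{-\Lambda}.
$$

**Lemma 3** *The states in $\Omega(\delta,\Lambda)$ that are not $\Theta$-regular have $\nu$-measure at most $C\Lambda^{2d}\Theta^{-1/(d+2)}$.*

*Proof* **Step 1: Hessenberg coordinates.** All conditions involved are invariant under $(f,E)\mapsto(Qf,QEQ^T)$ for orthogonal $Q$. Every measurable $\phi\ge0$ with this invariance satisfies
$$
\int\phi\,\frac{df\,dE}{|\Delta|}=c_d\int\phi(b_0e_1,H)\prod_{m=0}^{d-1}\frac{db_m}{b_m}\prod_{m=1}^d dh_m. \tag{7}
$$
Here all $b_m>0$, and $H$ is the upper Hessenberg matrix with subdiagonal $b_1,\dots,b_{d-1}$ whose $m$-th row has the entries $h_m\in\mathbb R^{d-m+1}$ in columns $m,\dots,d$.

To see this, use polar coordinates for $f$ and rotate $f$ to $b_0e_1$. This produces the factor $b_0^{d-1}db_0$. By (5) the first row of $E$ does not affect $\Delta(b_0e_1,E)$, so $\Delta(b_0e_1,E)=b_0^d\Delta(f',E')$, where $(f'\ \ E')$ consists of the last $d-1$ rows of $E$. After integration over $b_0$ and the first row, the integrand is an orthogonally invariant function of $(f',E')$. Hence (7) follows by induction on $d$, and so does $D=\prod_{m=1}^{d-1}b_m^{d-m}$.

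Let $H_m$ be the trailing block of $H$ with indices $m,\dots,d$. Put $p_m:=\det(w-H_m)$ and $t_m:=\operatorname{adj}(w-H_m)e_1$. Then $p=p_1$, $t=t_1$, $t_d=1$ and
$$
t_m=\begin{pmatrix}p_{m+1}\\ b_mt_{m+1}\end{pmatrix}\quad(m<d),\qquad p_m=(we_1-h_m)^Tt_m. \tag{8}
$$
The last component of $t_m$ is a positive constant, and $t_m$ depends only on the rows of $H$ below row $m$.

Let $v_m:=t_m(0)/\|t_m(0)\|$. For $m=d,\dots,1$ in turn, decompose $h_m=\xi_mv_m+\eta_m$ with $\xi_m\in\mathbb R$ and $\eta_m\perp v_m$. By (8) we have $p_m(0)=-\xi_m\|t_m(0)\|$, so
$$
v_m=\frac1{\sqrt{\xi_{m+1}^2+b_m^2}}\begin{pmatrix}-\xi_{m+1}\\ b_mv_{m+1}\end{pmatrix},\qquad |\det H|=|\xi_1|\prod_{m=1}^{d-1}\sqrt{\xi_{m+1}^2+b_m^2},\qquad |\xi_1|=\xi .
$$
In particular the $v_m$ do not depend on the $\eta_j$. In these coordinates $\nu$ becomes
$$
c_d\,\frac{db_0}{b_0}\,\frac{d\xi_1}{|\xi_1|}\prod_{m=1}^{d-1}\frac{db_m\,d\xi_{m+1}}{b_m\sqrt{\xi_{m+1}^2+b_m^2}}\;\prod_{m=1}^{d-1}d\eta_m. \tag{9}
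$$
On $\Omega(\delta,\Lambda)$, the variable $\log b_0$ ranges over an interval of length $2\Lambda$. The numbers $|\xi_1|,b_1,\dots,b_{d-1}$ lie in $[e^{-C\Lambda},R]$, and $|\xi_m|,\|\eta_m\|\le R$. Each pair $(b_m,\xi_{m+1})$ thus contributes $O(\Lambda^2)$, and this coordinate region has total mass $O(\Lambda^{2d})$.

**Step 2: Exceptional sets.** Let $\kappa:=e_1^Tv_1$, $\varphi:=v_1^Tt$ and $t^\perp:=t-\varphi v_1$. These do not depend on $h_1$, and (8) reads
$$
p=(\kappa w-\xi_1)\varphi+(we_1-\eta_1)^Tt^\perp. \tag{10}
$$
Let $0<\varepsilon\le1/2$. We claim that, outside a subset of the region of mass $O(\varepsilon\Lambda^{2d})$, the following hold:

- (a) $|\kappa|\ge\varepsilon$ and $|\kappa+\xi_1|\ge\varepsilon^2$;
- (b) $|p_{[j]}|\ge\varepsilon\|t^\perp_{[j]}\|$ for all $j$, and $|p(-1)|\ge\varepsilon\|t^\perp(-1)\|$;
- (c) for $m\le d-1$, row $m$ of $H$ has distance at least $\varepsilon$ from the span of rows $m+1,\dots,d-1$.

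For (a), note that $\kappa=1$ if $d=1$. If $d\ge2$, then $|\kappa|<\varepsilon$ implies $|\xi_2|\le2\varepsilon b_1$, and the integral of $(\xi_2^2+b_1^2)^{-1/2}$ over this interval is at most $4\varepsilon$. If $|\kappa|\ge\varepsilon$, the integral of $1/|\xi_1|$ over $|\kappa+\xi_1|<\varepsilon^2$ is at most $4\varepsilon$.

For (b), fix all variables except $\eta_1$. By (10), the failure of any one of the inequalities confines $\eta_1$ to a slab of width $2\varepsilon$.

For (c), fix all variables except $\eta_m$. Rows $m+1,\dots,d-1$ are supported in columns $m,\dots,d$. Together with $v_m$ they form $d-m$ vectors in $\mathbb R^{d-m+1}$, so some unit vector $o$ is orthogonal to all of them. The distance in (c) is at least $|o^Th_m|=|o^T\eta_m|$, so failure confines $\eta_m$ to a slab of width $2\varepsilon$. The claim now follows from (9).

**Step 3: (a)–(c) imply regularity.** By (b), $|t^\perp|_r\le\varepsilon^{-1}|p|_r$ for all $r$. For $r\le R$, we infer from (10), (3) and (a) that $\max\{\varepsilon r,\xi\}|\varphi|_r\le C\varepsilon^{-1}|p|_r$. Hence
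$$
\max\{r,\xi\}\,|t|_r\le C\varepsilon^{-2}|p|_r .
$$
This also holds for $r\ge R$, because then $\xi\le r$, $|t|_r\le Cr^{d-1}$ and $|p|_r\ge r^d$.

Evaluating (10) at $w=-1$ gives $\|t(-1)\|\le C\varepsilon^{-3}|p(-1)|$. Since $t(-1)\ne0$, the matrix $I+H$ is invertible and $\|(I+H)^{-1}e_1\|\le C\varepsilon^{-3}$.

By (c), the first $d-1$ rows of $H$ span a parallelepiped of volume at least $\varepsilon^{d-1}$. As $\|H\|\le R$, the $d-1$ largest singular values of $H$ are at least $c\varepsilon^{d-1}$.

Thus the state is $C\varepsilon^{-(d+2)}$-regular. Choose $\varepsilon$ such that $C\varepsilon^{-(d+2)}=\Theta$. If this gives $\varepsilon>1/2$, the assertion follows from the bound on the total mass. □

## 3 Behavior of the Broyden-like method on regular states

Throughout this section, Assumptions 1 and 2 hold with $d=n$. In particular, $|\tau|$ is bounded away from $0$ and $1$.

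### 3.1 A single step

A step with parameter $\sigma$ defines a map $T_\sigma:(f,E)\mapsto(f^+,E^+)$, where $u=F^{-1}(f)$ and $B=I+E$. The next definition expresses that the nonlinearity is negligible in this step.

**Definition 2** A state with $f\in F(U)$ is *admissible* if $\|E\|\le R$, $\Delta\ne0$, $B$ is invertible, $\|u\|+\|s\|<r_0$, and
$$
\zeta:=\frac{\omega\,\|s\|^d}{|\Delta|\,|\det E|^2}\le c_0 .
$$

Since $|\Delta|\le C\|f\|^d\le C\|s\|^d$, we have
$$
\omega\le C\zeta|\det E|^2\le C\zeta. \tag{11}
$$
We fix the constant $c_0>0$ so small that (11) implies $\omega\le\zeta/(4c_0)$ and that the terms $O(\zeta)$ in the next two proofs are as small as required there.

**Lemma 4** *Let $z$ be admissible. Then $z^+=T_\sigma(z)$ is a state, and the following statements hold.*

1) *The number $\tilde\tau:=\det E^+/\det E$ satisfies $\tilde\tau=\tau+O(\omega/|\det E|)=(1+O(\zeta))\tau$.*

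2) *$\xi^+=(1+O(\zeta))\,|\tau|\,\|f^+\|/\|s\|$.*

3) *$\Delta^+=(1+O(\zeta))\,\Delta\det E/\det B$.*

4) *$T_\sigma$ is $C^1$ near $z$ with $|\det T_\sigma'(z)|=(1+O(\zeta))\,W(z^+)/W(z)$.*

5) *$T_\sigma$ is injective on the set of admissible states.*

*Proof* **Proof of 1) and 2):** By (1), $\det E^+=\tau\det E+O(\omega)$. With (11) this yields 1) and $\omega\|(E^+)^{-1}\|=O(\zeta)$. By (2) we then have $\tau(E^+)^{-1}f^+=-s+O(\zeta\|s\|)$, which gives $f^+\ne0$ and 2).

**Proof of 3):** By (5) and (1),
$$
\Delta^+=\Delta(f^+,E)=\Delta(EB^{-1}f,E)+O(\omega\|s\|^d).
$$
As $EB^{-1}$ commutes with $E$, the first term on the right equals $\Delta\det E/\det B$. Since $|\det B|$ and $|\det E|$ are bounded, the relative error is $O(\zeta)$.

**Proof of 4):** We factor $T_\sigma$ locally as
$$
(f,B)\mapsto(s,B)\mapsto(s,B^+)\mapsto(f^+,B^+).
$$
The first map has Jacobian determinant of modulus $1/|\det B|$.

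For fixed $s$, the second map preserves $B(I-\hat s\hat s^T)$ and sends $Bs=-f$ to $-f+\sigma F(F^{-1}(f)+s)$. Its Jacobian determinant is
$$
\det\big(I-\sigma F'(u^+)F'(u)^{-1}\big)=(1+O(\zeta))\tau^d,
$$
so it is a local $C^1$ diffeomorphism and the third map is well defined.

For fixed $B^+$, we differentiate the identity $E^+s=N(u^+)-N(u^+-s)-\tau f^+$ from (2), in which $u^+=F^{-1}(f^+)$. This gives
$$
(E^++O(\omega))\,ds=(-\tau I+O(\omega))\,df^+ .
$$
So the third determinant has modulus $(1+O(\zeta))|\det E^+|/|\tau|^d$. The product of the three is $(1+O(\zeta))|\det E^+|/|\det B|$, and 3) yields the claim.

**Proof of 5):** Let admissible states $z,z'$ have the same image, where $\omega'\le\omega$ without loss of generality. Then $u+s=u'+s'$, and (2) gives
$$
\|E^+(s-s')\|=\|N(u')-N(u)\|\le\omega\|s-s'\|.
$$
As $\omega\|(E^+)^{-1}\|<1$, we obtain $s=s'$ and $u=u'$. Then $E=E'$ by (1). □

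**Remark 1** For affine $F$ we have $\zeta=0$, so 4) says that $\nu$ is invariant, whatever the value of $\sigma\ne1$.

The next result is the sum rule mentioned in the introduction.

**Lemma 5** *Let $z$ be admissible and let $z$ and $z^+$ be $\Theta$-regular. Put $\vartheta:=\log\Theta$, $\ell:=\log\xi$ and $\ell^+:=\log\xi^+$. Then*
$$
\ell\le\ell^++C\vartheta,\qquad \big|\Gamma(p^+)-\Gamma(p)-\ell^+\log|\tilde\tau|\big|\le C\vartheta\big(\vartheta+|\ell^+-\ell|\big).
$$

*Proof* We first show that for all $r>0$
$$
|p-p^+|_r\le C\Theta\min\{1,\xi^+/r\}\,|p^+|_r, \tag{12}
$$
$$
|p^+-\tilde\tau p|_r\le C\Theta\min\{1,r/\xi\}\,|p|_r. \tag{13}
$$
By (1) and the formula for the determinant of a rank-one update,
$$
p=p^++\sigma\frac{\|f^+\|}{\|s\|}\,\hat s^Tt^+ .
$$
Lemma 4 2) and (R1) for $z^+$ give (12).

Next we apply the same formula in the other direction. Using $f^+=-Es+\chi$ and $\operatorname{adj}(w-E)E=w\operatorname{adj}(w-E)-pI$, we find
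$$
p^+-\tilde\tau p=\sigma w\,\hat s^T\operatorname{adj}(w-E)\hat s+g,\qquad g:=(\tau-\tilde\tau)p-\sigma\hat s^T\operatorname{adj}(w-E)\frac{\chi}{\|s\|}. \tag{14}
$$
The left-hand side vanishes at $w=0$, so $g(0)=0$. By Lemma 4 1) and (11), the coefficients of $g$ are $O(\omega/|\det E|)=O(|p(0)|)$. Since $|p|_r\ge\max\{|p(0)|,r^d\}$, it follows that $|g|_r\le C\min\{1,r\}|p|_r$.

From $(1+w)I=(w-E)+B$ and $Bs=-f$ we obtain
$$
(1+w)\operatorname{adj}(w-E)s=p\,s-\|f\|\,t .
$$
As $\|f\|\le(1+R)\|s\|$, inequality (3) shows that the first term on the right of (14) has $|\cdot|_r$-norm at most $C\min\{1,r\}|p|_r+Cr|t|_r$. Now (R1) for $z$ and $\xi\le R$ give (13).

Let $\psi(\rho):=\log(|p^+|_{e^\rho}/|p|_{e^\rho})$. By (12) and (13), $|\psi|\le C\vartheta$ on $\mathbb R$. The number $\mu:=\frac13\big|\log|\tilde\tau|\big|$ is bounded above and away from zero. Hence (12) and (13) also yield a constant $C_1$ such that
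$$
|\psi(\rho)|\le\mu e^{\rho_+-\rho}\quad\text{for }\rho\ge\rho_+:=\ell^++C_1\vartheta,
$$
$$
\big|\psi(\rho)-\log|\tilde\tau|\big|\le\mu e^{\rho-\rho_-}\quad\text{for }\rho\le\rho_-:=\ell-C_1\vartheta .
$$
No $\rho$ can satisfy both estimates. Thus $\rho_-<\rho_+$, which is the first claim.

For the second claim, apply Lemma 2 with $\ell^+$. The interval $[\min\{\rho_-,\ell^+\},\rho_+]$ has length $O(\vartheta+|\ell^+-\ell|)$, and the integrand is $O(\vartheta)$ there. Its complement contributes $O(1)$. □

### 3.2 A sequence of steps

Let $a:=-\log q>0$. For $\Theta_0\ge3$ we define
$$
\Theta_k:=\Theta_0(k+1)^{(d+2)(4d+2)},\qquad \vartheta_k:=\log\Theta_k,\qquad \mathcal R_k:=(k+1)^{1+\beta}\vartheta_k^2 .
$$
Let $\mathcal Z(\delta,\Theta_0)$ be the set of states with
$$
\|E\|\le R-1,\qquad \delta/\Theta_0\le\|f\|\le\delta,\qquad D\ge1/\Theta_0,\qquad|\det E|\ge1/\Theta_0 .
$$
We write $z_k=(f^k,E_k)$ with $f^k=F(u^k)$ for the states of the run started at $u^0=F^{-1}(f^0)$. From now on, a subscript $j$ or $k$ on $p,\xi,\Delta,D,\omega,\zeta,\tilde\tau$ is the iteration index.

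**Lemma 6** *For every $\Theta_0\ge3$ there is $\delta_0>0$, with $\delta_0=\infty$ for affine $F$, that has the following property. Let $\delta<\delta_0$, $z_0\in\mathcal Z(\delta,\Theta_0)$ and $k\ge0$. Suppose that $z_0,\dots,z_k$ have been generated and that $z_j$ is $\Theta_j$-regular for all $j\le k$. Then:*

1) *$z_k$ is admissible and $\zeta_k\le c_02^{-k}$.*

2) *The numbers $\gamma_{k,i}$ associated with $p_k$ by (4) and the residual $f^k$ satisfy*
$$
\sum_{i=1}^d\Big(\gamma_{k,i}+\frac{ak}d\Big)^2\le C\mathcal R_k,\qquad \Big|\log\frac{\|f^k\|}\delta+\frac{ak^2}{2d}\Big|\le C\mathcal R_k .
$$

3) *$z_{k+1}\in\Omega(\delta,\Lambda_{k+1})$, where $\Lambda_j:=C(j+1)^2\vartheta_j^2$.*

*The constant $C\ge1$ does not depend on $k$, $\delta$, $\Theta_0$ or $z_0$.*

*Proof* We use induction on $k$ and assume 1) for all $j<k$. Only this part of the induction hypothesis is used, so the constants do not grow with $k$. Since $\omega_j\le2^{-j}/4$ for $j<k$, (2) gives $\|E_j\|\le R$ for $j\le k$.

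**Proof of 2):** Put $a_j:=-\log|\tilde\tau_j|$ and $A_j:=\sum_{i<j}(a_i-a)$. Assumption 2 and Lemma 4 1) give, for $j\le k$,
$$
A_j=O\big((j+1)^\beta\big),\qquad \log|\det E_j|=-aj+O\big((j+1)^\beta\vartheta_0\big). \tag{15}
$$
Let $\ell_j:=\log\xi_j$. We have $\ell_j\le\log R$. Also $\ell_0\ge-C\vartheta_0$, because $\xi_0\ge|\det E_0|/R^{d-1}$. Lemma 5 with $\Theta=\Theta_k$ gives $\ell_j-\ell_{j+1}\le C\vartheta_k$ for $j<k$. Therefore
$$
\sum_{j<k}|\ell_{j+1}-\ell_j|=\ell_k-\ell_0+2\sum_{j<k}\max\{\ell_j-\ell_{j+1},0\}\le C(k+1)\vartheta_k, \tag{16}
$$
and so $|\ell_k|\le C(k+1)\vartheta_k$ as well.

The $\gamma_{0,i}$ are bounded above by a constant and their sum is at least $-\vartheta_0$, so $\Gamma(p_0)=O(\vartheta_0^2)$. Summing the second estimate of Lemma 5 and using (16), we obtain
$$
\Gamma(p_k)=-\sum_{j<k}a_j\ell_{j+1}+O\big((k+1)\vartheta_k^2\big).
$$
Summation by parts, (15) and (16) give
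$$
\sum_{j<k}(a_j-a)\ell_{j+1}=A_k\ell_k-\sum_{j=1}^{k-1}A_j(\ell_{j+1}-\ell_j)=O(\mathcal R_k).
$$
By (R2) we have $\|f^j\|/(1+R)\le\|s^j\|\le\Theta_j\|f^j\|$. Hence Lemma 4 2) yields
$$
\ell_{j+1}=\log\frac{\|f^{j+1}\|}{\|f^j\|}+O(\vartheta_j). \tag{17}
$$
Combining the last three displays, we find
$$
\Gamma(p_k)=-a\log\frac{\|f^k\|}{\delta}+O(\mathcal R_k). \tag{18}
$$

Define
$$
\Sigma_k:=\frac12\sum_i\Big(\gamma_{k,i}+\frac{ak}d\Big)^2,\qquad \Phi_k:=\log\frac{\|f^k\|}\delta+\frac{ak^2}{2d}.
$$
Since $\sum_i\gamma_{k,i}=\log|\det E_k|$, (15) implies $\Gamma(p_k)=\Sigma_k+a^2k^2/(2d)+O(\mathcal R_k)$. So (18) becomes
$$
\Sigma_k+a\Phi_k=O(\mathcal R_k). \tag{19}
$$
On the other hand, Lemma 4 3), (15) and $|\det B_j|\le C$ give
$$
\log|\Delta_k|\ge d\log\delta-\frac{ak^2}2-C\mathcal R_k,
$$
that is,
$$
\log D_k+d\,\Phi_k\ge-C\mathcal R_k. \tag{20}
$$
As $\Sigma_k\ge0$, (19) gives $\Phi_k\le C\mathcal R_k$. As $D_k\le C$, (20) gives $\Phi_k\ge-C\mathcal R_k$. Inserting these bounds into (19) and (20), we obtain 2) and also $D_k\ge e^{-C\mathcal R_k}$.

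**Proof of 1):** We have $u^k\in U$, by definition if $k=0$ and by admissibility of $z_{k-1}$ otherwise. From (R2), part 2), (15) and the bound on $D_k$ we get
$$
\|u^k\|+\|s^k\|\le\delta\exp\Big(-\frac{ak^2}{2d}+C\mathcal R_k\Big),\qquad \zeta_k\le L\delta^\alpha\exp\Big(-\frac{\alpha ak^2}{2d}+C\mathcal R_k\Big). \tag{21}
$$
For fixed $\Theta_0$ we have $\mathcal R_k=o(k^2)$. Hence $\delta_0$ can be chosen, independently of $k$, such that the right-hand sides are less than $r_0$ and $c_02^{-k}$, respectively. For affine $F$ no restriction on $\delta$ is needed.

**Proof of 3):** By 1) and (2), $\|E_{k+1}\|\le R$. Lemma 4, (1) and (R2) give
$$
|\det E_{k+1}|\ge c|\det E_k|,\qquad \|f^{k+1}\|\le C\Theta_k\|f^k\|,\qquad |\Delta_{k+1}|\ge c|\det E_k|\,D_k\|f^k\|^d .
$$
It follows that $D_{k+1}\ge c|\det E_k|D_k\Theta_k^{-d}$, while $\|f^{k+1}\|^d\ge c|\Delta_{k+1}|$ bounds $\|f^{k+1}\|$ from below. The claim now follows from 2), (15) and the bound on $D_k$. □

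## 4 Convergence of the Broyden-like matrices

### 4.1 The main result

We return to arbitrary $1\le d\le n$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Call $(u^0,B_0)\in\mathbb R^n\times\mathcal B$ typical if Algorithm BL does not stop, all $B_k$ are invertible, and the following statements hold for $k\to\infty$, with constants that may depend on $(u^0,B_0)$.*

1) *Both $\log\|B_{k+1}-B_k\|$ and $\log\big(\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\big)$ are equal to*
$$
\frac kd\log q+O\big(k^{(1+\beta)/2}\log k\big).
$$
*In particular, $\sum_k\|B_{k+1}-B_k\|<\infty$ and $(B_k)$ converges.*

2) *$\displaystyle\log\|u^k-\bar u\|=\frac{k^2}{2d}\log q+O\big(k^{1+\beta}\log^2k\big)$.*

3) *$E:=\lim_kE_k$ is nilpotent of rank $d-1$, and the distance from $\hat s^k$ to the line $S\ker E$ tends to zero.*

*If $F$ is affine, then almost every $(u^0,B_0)\in\mathbb R^n\times\mathcal B$ is typical. In general, for every $M>0$ the sets*
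$$
\mathcal X_\delta:=\{(u^0,B_0)\in\mathbb R^n\times\mathcal B:\ \|u^0-\bar u\|\le\delta,\ \|B_0-F'(\bar u)\|\le M\}
$$
*satisfy*
$$
\lim_{\delta\to0}\frac{\operatorname{vol}\{(u^0,B_0)\in\mathcal X_\delta\text{ typical}\}}{\operatorname{vol}\mathcal X_\delta}=1 .
$$

*Proof* The sets below are described by countably many conditions on Borel functions, so they are measurable. We have to show that the atypical part of $\mathcal X_\delta$ has volume $o(\delta^n)$, and volume zero if $F$ is affine. In Steps 1 and 2 we assume $d=n$. As $F|_U$ is bi-Lipschitz, we can then use $z_0=(f^0,E_0)$ as initial data, with $\|f^0\|\le\delta$ and $\|E_0\|\le R-1$, where $R$ is arbitrary but fixed.

**Step 1: Runs that remain regular are typical.** Fix $\Theta_0$ and $\delta<\delta_0$. Let $z_0\in\mathcal Z(\delta,\Theta_0)$. By Lemmas 6 and 4, the run continues as long as $z_k$ is $\Theta_k$-regular. Suppose this is the case for all $k$.

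Then Lemma 6 2) gives statement 2). Together with (6) it also gives
$$
\log\xi_k=-\frac{ak}d+O\big(\sqrt{\mathcal R_k}\big).
$$
Since $\|B_{k+1}-B_k\|=\sigma_k\|f^{k+1}\|/\|s^k\|$, statement 1) follows from Lemma 4 2) and (17).

Let $r_k:=e^{\gamma_{k,d}}$, which tends to zero. From $|p_k|_{r_k}=r_k^d$ we see that the coefficient of $w^j$ in $p_k$ has modulus at most $r_k^{d-j}$. Hence $p_k\to w^d$, so $E$ is nilpotent.

By (R3), the $d-1$ largest singular values of $E_k$ are at least $1/\Theta_k$, which decays polynomially. By 1), $\|E_k-E\|$ decays exponentially. Taking $k$ large, we conclude that $E$ has rank $d-1$. Finally, (1) gives
$$
\|E_k\hat s^k\|\le\frac{\|f^{k+1}\|}{\|s^k\|}+\omega_k\to0 .
$$
Thus $E\hat s^k\to0$, which completes the proof of 3).

**Step 2: Most runs remain regular.** Let $\mathcal N_k$ be the set of $z_0\in\mathcal Z(\delta,\Theta_0)$ for which $k$ is the first index such that $z_k$ is not $\Theta_k$-regular. On $\mathcal N_k$, Lemma 6 shows that $z_0,\dots,z_{k-1}$ are admissible with $\zeta_j\le c_02^{-j}$ and that $z_k\in\Omega(\delta,\Lambda_k)$. For $k=0$ the last inclusion follows from the definition of $\mathcal Z$.

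By Lemma 4 4) and 5), the map $z_0\mapsto z_k$ is injective on $\mathcal N_k$ and $C^1$ near each of its points. Its Jacobian determinant has modulus at least
$$
c\,\frac{W(z_k)}{W(z_0)}\ge c\,\delta^{-d}\,W(z_k),
$$
where $c$ is independent of $k$ because $\sum_j\zeta_j\le2c_0$. The change of variables formula and Lemma 3 yield
$$
\operatorname{vol}\mathcal N_k\le C\delta^d\,\nu\big(\{z_k:z_0\in\mathcal N_k\}\big)\le C\delta^d\Lambda_k^{2d}\Theta_k^{-1/(d+2)}\le C\delta^d\,\Theta_0^{-1/(d+2)}\frac{\vartheta_k^{4d}}{(k+1)^2}.
$$
Summing over $k$, we get
$$
\operatorname{vol}\bigcup_k\mathcal N_k\le C\delta^d\,\Theta_0^{-1/(d+2)}(\log\Theta_0)^{4d}.
$$

The part of $\{\|f\|\le\delta,\ \|E\|\le R-1\}$ outside $\mathcal Z(\delta,\Theta_0)$ has volume $\delta^d$ times a function of $\Theta_0$. This function tends to zero as $\Theta_0\to\infty$, because $\Delta\det E$ is a nonzero polynomial.

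By Step 1, the atypical data therefore have volume at most $\varepsilon(\Theta_0)\delta^d$ for all $\delta<\delta_0(\Theta_0)$, where $\varepsilon(\Theta_0)\to0$. Letting first $\delta\to0$ and then $\Theta_0\to\infty$ proves the density statement for $d=n$. For affine $F$ we keep $\delta$ fixed and let $\Theta_0\to\infty$.

**Step 3: The case $d<n$.** We use the notation of Lemma 1. The data $(u^0,B_0)$ are typical if $y^0\neq0$, $I+E_0$ is invertible, and $(x^1,I+E_1)$ is typical for $G$ and the shifted sequence $(\sigma_{k+1})$. This sequence satisfies Assumption 2 with the same $q$ and $\beta$.

Fix $\varepsilon>0$ and discard the data with $\|y^0\|<\varepsilon\delta$ or $|\det(I+E_0)|<\varepsilon$. Their proportion in $\mathcal X_\delta$ is independent of $\delta$ and tends to zero with $\varepsilon$. For the remaining data,
$$
x^1=x^0-(I+E_0)^{-1}\big(\tilde F(u^0)-Y_0y^0\big),\qquad E_1=E_0+\sigma_0\frac{G(x^1)(x^1-x^0)^T}{\|x^1-x^0\|^2+\|y^0\|^2}.
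$$
With constants $C'$ that may also depend on $\varepsilon$ and $M$, we have $\|x^1\|\le C'\delta$. By (2), applied to the full system, we also have $\|E_1\|\le M+1$ if $\delta$ is small or $F$ is affine.

Now fix $u^0$. For fixed $E_0$, the map $Y_0\mapsto x^1$ is affine and depends only on $Y_0y^0$. It sends Lebesgue measure on $\{\|Y_0\|\le M\}$ to a measure with density at most $C'\delta^{-d}$. For fixed $x^1$, the map $E_0\mapsto E_1$ is a translation. Hence the image of Lebesgue measure under $(E_0,Y_0)\mapsto(x^1,E_1)$ has density at most $C'\delta^{-d}$.

By Step 2, the atypical pairs $(x^1,E_1)$ in the relevant range have volume $o(\delta^d)$. So the atypical $(E_0,Y_0)$ have volume $o(1)$, uniformly in $u^0$. For affine $F$ both volumes are zero. Integrating over $u^0$ and letting $\varepsilon\to0$ finishes the proof. □

**Remark 2**

1) For typical data, $B:=\lim_kB_k$ satisfies $\limsup_k\|B_k-B\|^{1/k}=q^{1/d}$. The upper bound follows by summing the updates. The lower bound follows from $\|B_{k+1}-B_k\|\le\|B_{k+1}-B\|+\|B_k-B\|$.

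2) For $d\ge2$ and typical data, statement 3) shows that $B\ne F'(\bar u)$ and that the steps are not uniformly linearly independent of dimension $d$. Nevertheless, all eigenvalues of $F'(\bar u)^{-1}B$ equal one, by 3) and Lemma 1.

### 4.2 A criterion for arbitrary parameters

The next result does not use Assumption 2. The parameters may be chosen adaptively and may equal one. Its summability hypothesis is satisfied whenever $(u^k)$ converges at least r-linearly.

**Theorem 2** *Let Assumption 1 hold and let $B_0\in\mathcal B$. Suppose that Algorithm BL generates infinite sequences with $\sum_k\|u^k-\bar u\|^\alpha<\infty$. Then the following statements hold.*

1) *$(E_k)$ is bounded, and all its cluster points have the same rank $m\le d-1$.*

2) *If $m=d-1$ or $m=0$, then $(B_k)$ converges.*

*Proof* By Lemma 1 we may assume $d=n$. We consider only large $k$, and constants may depend on the run.

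**Proof of 1):** This is the classical argument of [4, 17]. Since $\sum_k\omega_k<\infty$, (2) shows that $(E_k)$ is bounded. By (1),
$$
E_{k+1}E_{k+1}^T=E_kE_k^T-\sigma_k(2-\sigma_k)(E_k\hat s^k)(E_k\hat s^k)^T+O(\omega_k).
$$
Taking traces gives $\sum_k\|E_k\hat s^k\|^2<\infty$, so every cluster point is singular. It also follows that $(E_kE_k^T)$ converges, so all cluster points have the same singular values.

**Proof of 2):** If $m=0$, then $E_k\to0$. Let $m=d-1\ge1$, and let $\mathcal K$ be the compact set of cluster points. For $E$ near $\mathcal K$, the smallest eigenvalue of $E^TE$ is simple. The orthogonal projector $\Pi(E)$ onto its eigenspace is therefore a smooth nonvanishing vector field on a neighborhood of $\mathcal K$ in $\mathbb R^{d\times d}$.

Put $\mu_k:=\|E_k\hat s^k\|+\omega_k$. Then $\sum_k\mu_k^2<\infty$ and $\|f^{k+1}\|\le\mu_k\|s^k\|$. As $d-1$ singular values of $E_k$ stay away from zero, we can write $\Pi(E_k)=v^k(v^k)^T$ with $\hat s^k=v^k+O(\mu_k)$. From $E_{k+1}-E_k=O(\mu_k)$ we get $v^{k+1}=\pm v^k+O(\mu_k)$. Since $f^{k+1}=-(I+E_{k+1})s^{k+1}$, this gives
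$$
\frac{f^{k+1}}{\|f^{k+1}\|}=-\hat s^{k+1}+O(\mu_{k+1})=\pm v^k+O(\mu_k+\mu_{k+1}).
$$
Inserting this into (1), we obtain scalars $\lambda_k=O(\mu_k)$ with
$$
E_{k+1}=E_k+\lambda_k\Pi(E_k)+O(\mu_k^2+\mu_{k+1}^2). \tag{22}
$$
So $(E_k)$ moves along the vector field $\Pi$ up to summable errors.

Suppose that $(E_k)$ does not converge, and let $E^*\in\mathcal K$. By the flow box theorem, there are smooth coordinates $(\theta,\pi)\in\mathbb R\times\mathbb R^{d^2-1}$ centered at $E^*$ in which $\Pi=\partial/\partial\theta$. Choose a box $\{|\theta|\le\varepsilon,\ \|\pi\|\le\varepsilon\}$ within this chart such that infinitely many $E_k$ lie outside it. While $E_k$ is in the box, (22) gives
$$
\pi(E_{k+1})-\pi(E_k)=O(\mu_k^2+\mu_{k+1}^2).
$$

Take a subsequence $E_{k_j}\to E^*$ and follow the sequence from each $k_j$ until it first leaves the box. Along these pieces, $\pi$ tends to zero uniformly as $j\to\infty$. Hence for large $j$ the exit takes place through a face $\theta=\pm\varepsilon$, and one sign occurs infinitely often. Since $\|E_{k+1}-E_k\|\to0$, the whole segment from $(0,0)$ to $(\pm\varepsilon,0)$ with this sign belongs to $\mathcal K$.

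We have thus found an integral curve $E(\theta)$ of $\Pi$ that consists of singular matrices. Along it there is a smooth unit vector $v(\theta)$ with
$$
Ev=0,\qquad \frac{dE}{d\theta}=vv^T .
$$
Differentiating $Ev=0$ $j$ times gives
$$
Ev^{(j)}=-\sum_{i=1}^j\binom ji(vv^T)^{(i-1)}v^{(j-i)}\ \in\ -v^{(j-1)}+\operatorname{span}\{v,\dots,v^{(j-2)}\}.
$$
By induction, $E^jv^{(j)}=(-1)^jv$ and $E^{j+1}v^{(j)}=0$ for all $j$. For $j=d$ this contradicts $\ker E^{d+1}=\ker E^d$. □

**Remark 3** Uniform linear independence of dimension $d$ implies $E_k\to0$ [13, Theorem 5], which is the case $m=0$. The case $m=d-1$ is the opposite extreme, and it is the one that occurs in Theorem 1. Under the hypotheses of Theorem 2, divergence of $(B_k)$ requires $1\le m\le d-2$, a range that is empty for $d\le2$.

### 4.3 Two examples

#### 4.3.1 The mapping of Dennis and Moré

In [5, Example 5.3], the mapping $F(u)=(u_1,\,u_2+u_2^3)^T$ is used to show that Broyden's method may retain an incorrect entry of $B_0$ forever. Take $(\sigma_k)\equiv0.99$.

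If the row of $B_0$ that belongs to the affine equation is exact, then $d=1$ after reordering the equations. For typical data the updates decay with factor $0.01$. The same factor was measured for another problem with $d=1$ and this parameter in [13, Table 2].

If $B_0$ is unrestricted, then $d=2$ and the typical factor is $0.1$. The limit satisfies $B\ne I=F'(0)$ and $(B-I)^2=0$. Thus the eigenvalues of $B_k$ are corrected although its entries are not.

#### 4.3.2 Atypical initial data

The exceptional set in Theorem 1 cannot be omitted. Let $d=n\ge2$, $F(u)=u$, $(\sigma_k)\equiv\sigma\ne1$, $u^0\ne0$ and $B_0=\frac32I$. All steps are parallel to $u^0$. If $P$ is the orthogonal projector onto the span of $u^0$, then (1) gives
$$
E_k=\tfrac12(I-P)+\tfrac12(1-\sigma)^kP .
$$
The updates decay with factor $|1-\sigma|$ instead of $|1-\sigma|^{1/d}$, and the limit is not nilpotent. The matrices still converge, in accordance with Theorem 2. We do not decide whether they converge for all atypical data.

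## 5 Summary

We have studied the Broyden-like method near a root at which the Jacobian is invertible and Hölder continuous, for an arbitrary number $d$ of nonlinear equations. For a fixed parameter $\sigma\ne1$, the matrices converge with the exact r-factor $|1-\sigma|^{1/d}$, the iterates converge like $|1-\sigma|^{k^2/(2d)}$, and the restricted limiting error is nilpotent of rank $d-1$. The same holds under Assumption 2 with $q$ in place of $|1-\sigma|$. These statements are valid for almost all initial data if $F$ is affine, and on a set of density one at the root in general. For arbitrary parameters and runs with $\sum_k\|u^k-\bar u\|^\alpha<\infty$, a cluster point of $(E_k)$ of rank $d-1$ already implies that the matrices converge.
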